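\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MISE}{\mathsf{MISE}}
\DeclareMathOperator{\MIAE}{\mathsf{MIAE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{A Short Proof of the Error Bounds for Importance Sampling with Kernel Density Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

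\begin{document}
\maketitle

\begin{abstract}\small
\noindent\textbf{\textsf{Abstract.}}
A proposal for importance sampling can be learned by fitting a kernel density estimator (KDE) to $N$ states of a Markov chain. Aeckerle-Willems, Klebanov and Weissmann obtained rates, in $N$ and in the number $n$ of importance samples, for the resulting standard, defensive and self-normalized estimators.

We give a short, self-contained proof of their main theorem. The importance sampling error is controlled by pointwise inequalities for the weights, and the KDE error by one variance lemma that covers stationary and non-stationary chains together. No theorem on ergodicity, regeneration or concentration is used. The argument also shows that the stationary rates persist for non-stationary chains, which answers a question of the same authors.

\smallskip
\noindent\textbf{\textsf{Keywords.}} Importance sampling $\bullet$ defensive mixtures $\bullet$ kernel density estimation $\bullet$ Markov chains $\bullet$ Poisson equation

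\smallskip
\noindent\textbf{\textsf{2020 Mathematics Subject Classification.}} 65C05 $\bullet$ 62G07 $\bullet$ 60J05
\end{abstract}

\section{Introduction}

Many Bayesian computations come down to an integral $\I(f)=\int f\rd P$, where $P$ is a distribution on $\R^d$ with density $p$ from which exact draws are hard to obtain. Importance sampling (IS) draws $n$ points from another density and weights them by the density ratio. It works well when that density is close to $p$. A natural choice is therefore a kernel density estimator (KDE) with bandwidth $h$, fitted to $N$ states of a Markov chain with invariant law $P$. To guard against large weights, the KDE may be mixed with a fixed \emph{defensive} density.

The main theorem of \citet[Theorem~6.1]{AKW}, hereafter AKW, bounds the mean absolute error of this two-stage method by
\[
\cO\big(n^{-1/2}+h\big)
\qquad\text{and}\qquad
n^{-1/2}\big(\Var_P(f)^{1/2}+\cO(h^{1/2})\big)
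\]
for the plain and the defensive proposal, respectively. The second bound also covers two self-normalized estimators. The bandwidth is $h\asymp N^{-1/(d+4)}$ for stationary chains with a spectral gap, and $h\asymp N^{-1/(2d+4)}$ for non-stationary chains under drift and minorization conditions.

\paragraph*{Contributions}
We prove all parts of this theorem by an elementary argument.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item \textbf{IS bounds from pointwise inequalities.}
For the plain proposal we split each weight as $\min(w,1)+(w-1)_+$, so there is no truncation level to optimize. For the defensive proposal, one upper bound on $w$ serves all three estimators.

\item \textbf{One variance lemma for both kinds of chain.}
AKW analyze the KDE twice, through the variance bounds of \citet{Paulin} and through the regeneration bounds of \citet{LMN}. We replace both by Lemma~\ref{lem:chain}, which is proved from the definitions, and analyze the KDE once.

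\item \textbf{No loss from non-stationarity.}
The lemma gives an integrated variance of order $1/(Nh^d)$ in both cases. For non-stationary chains AKW obtain $1/(Nh^{2d})$, and their Section~5 leaves open whether this can be improved. It follows that $h\asymp N^{-1/(d+4)}$ is admissible for these chains too.
\end{enumerate}

\paragraph*{Outline}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} lists the hypotheses. Section~\ref{sec:is} bounds the IS error by the KDE error, and Section~\ref{sec:kde} bounds the latter. The main theorem follows in Section~\ref{sec:main}. Appendix~\ref{app:moment}, which is not part of the proof, explains why one moment hypothesis has to be read uniformly in $N$.

\section{Related Work}\label{sec:related}

KDE proposals were studied by \citet{Zhang}, and defensive mixtures by \citet{Hesterberg} and \citet{OwenZhou}. \citet{DelyonPortier} combine the two in an adaptive scheme, and \citet{BehMorio} do so for rare events in high dimension. The theorem considered here is due to AKW, and theirs is the only earlier proof we know of. We keep their plan of passing through the integrated errors of the KDE. We also keep their way of handling a self-normalizing denominator below $1/2$, namely bounding the estimator by the largest sampled value of $|f|$.

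For the plain proposal, AKW use an estimate of \citet{CD}, which controls the samples with small weights in $L^2$ and the others in $L^1$. Proposition~\ref{prop:plain} rests on the same principle. The difference is that large weights are capped, as in \citet{Ionides}, instead of being removed, and this permits the fixed level $1$.

The ingredients of Lemma~\ref{lem:chain} are classical. For the Poisson equation and its martingale see \citet{GordinLifsic} and \citet{GlynnMeyn}; for the residual kernel and the resulting series for the invariant law see \citet{Nummelin} and \citet{HerveLedoux}. \citet{Chatterjee} and \citet{HuangLi} measure mixing by the smallest singular value of the generator on centered functions, much as in condition (SG) below. \citet{Kachaiev} apply the Poisson equation to kernel embeddings of the empirical measure, assuming a spectral gap and a uniform contraction. The form of our lemma, a second moment of $g$ under a measure that does not depend on $g$, is modeled on the inequality of \citet{Viennet}. That inequality already gives the order $1/(Nh^d)$ for \emph{stationary} sequences with summable $\beta$-mixing coefficients. The bias estimate and the weighted Cauchy--Schwarz step in Proposition~\ref{prop:kde} are standard in density estimation \citep{DevroyeGyorfi,HolmstromKlemela}.

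\section{Setup and Notation}\label{sec:setup}

We write $\mu(g)=\int g\rd\mu$ for a measure $\mu$, $Tg(x)=\int g(y)\,T(x,\mathrm{d}y)$ for a kernel $T$, and $\|\cdot\|_r$ for the norm of $L^r(\R^d)$. The constant $C$ may change from line to line. Like the constants in $\cO(\cdot)$, it never depends on $n$ or $N$. Throughout, $p>0$, $f\in L^2(P)$ and $\sigma^2=\Var_P(f)$.

Let $(Z_k)_{k\ge1}$ be a Markov chain with transition kernel $T$ and invariant law $P$. For bandwidths $h=h_N\to0$, put
\[
\hat q_N(x)=\frac1N\sum_{k=1}^N K_h(x-Z_k),\qquad K_h(x)=h^{-d}K(x/h),
\]
and let $\MIAE(\hat q_N)=\E\|\hat q_N-p\|_1$ and $\MISE(\hat q_N)=\E\|\hat q_N-p\|_2^2$.

The proposal $\hat q$ is either $\hat q_N$ or the mixture in Assumption~\ref{ass:def}. As in AKW, we require that almost surely $\hat q>0$ almost everywhere. Given $\hat q$, the points $X_1,\dots,X_n$ are i.i.d.\ with density $\hat q$. With $w=p/\hat q$ and a fixed $t\in(0,1)$, the three estimators are
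\[
\I_n(f)=\frac1n\sum_{i=1}^n w(X_i)f(X_i),\qquad
\I_n^{\mathrm{SN}}(f)=\frac{\I_n(f)}{\I_n(1)},\qquad
\I_n^{\mathrm{SN},t}(f)=\frac{\I_n(f)}{\max(t,\I_n(1))}.
\]
The last one is the clipped estimator of AKW for the unnormalized target $cp$ and the threshold $\tau=ct$.

\begin{assumption}[Kernel and target]\label{ass:kernel}
$K\in L^2(\R^d)$ is a probability density with mean zero and finite second moment, and $p\in W^{2,1}(\R^d)\cap W^{2,2}(\R^d)$.
\end{assumption}

\begin{assumption}[Markov chain]\label{ass:chain}
One of the following holds.
\begin{itemize}[leftmargin=3.5em]
\item[\textbf{(SG)}] \emph{Stationarity and gap.} $Z_1\sim P$, and $\Id-T$ has a bounded inverse on $L_0^2(P)=\{g\in L^2(P):P(g)=0\}$.
\item[\textbf{(DM)}] \emph{Drift and minorization.} There are a set $J$ with $P(J)>0$, a probability measure $\nu$, a function $V\colon\R^d\to[1,\infty)$ with $\E V(Z_1)<\infty$, and constants $\beta,b>0$, $\lambda\in(0,1)$ such that, for all $x$,
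\[
T(x,\cdot)\ge\beta\one_J(x)\,\nu,\qquad TV(x)\le\lambda V(x)+b\one_J(x).
\]
\end{itemize}
\end{assumption}

The next assumption is used only for the plain proposal, and the one after it only for the defensive proposal.

\begin{assumption}[Tails]\label{ass:tail}
For some $m>2d$, we have $p(x)\le C(1+|x|)^{-m}$ and $\int(1+|z|)^mK(z)^2\rd z<\infty$. In case (DM), the function $S(x)=\sup_y K(x-y)V(y)^{-1/2}$ is integrable.
\end{assumption}

\begin{assumption}[Defensive mixture]\label{ass:def}
$\hat q=(1-\delta)\hat q_N+\delta\varphi$, where $\delta=\delta_N\in(0,1)$ tends to zero and $\varphi>0$ is a fixed density with $(1+f^2)p/\varphi\in L^2(\R^d)$.
\end{assumption}

\begin{remark}[Comparison with the hypotheses of AKW]\label{rem:hyp}
Each assumption follows from its counterpart in AKW. Assumptions~\ref{ass:kernel} and~\ref{ass:def} are contained in their Assumptions~5.1, 4.5 and~4.10 and their choice of $\delta_N$.

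Their Assumption~5.4 implies (SG). For i.i.d.\ data, $T=0$ on $L_0^2(P)$. A spectral gap excludes $1$ from the spectrum of $T$ on this space. A pseudo spectral gap means that some power $T^k$ has norm less than one there, and then $\sum_j T^j$ converges.

Their Assumption~5.7 contains (DM), and the integrability of $S$ is the case $r=h=1$ of its condition (KMC). The rest of Assumption~\ref{ass:tail} is their polynomial tail condition.\footnote{AKW write both $K_h(x-Z_k)$ and $K_h(Z_k-x)$ for the summands of the KDE. Our proof covers either convention: it only needs the function $K$ in the definition of $S$ to be some probability density, and all other hypotheses are invariant under reflection of $K$.}
\end{remark}

\section{Bounds for IS in terms of the proposal error}\label{sec:is}

In this section $\hat q_N$ can be any random probability density. Note that $\E[\I_n(g)\mid\hat q]=P(g)$ for $g\in L^1(P)$.

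\subsection{Plain importance sampling}

\begin{proposition}[Error bound for a plain proposal]\label{prop:plain}
For all $n\ge1$,
\[
\E|\I_n(f)-\I(f)|\le P(f^2)^{1/2}\big(n^{-1/2}+2\MIAE(\hat q)^{1/2}\big).
\]
\end{proposition}

\begin{proof}
Condition on $\hat q$. The identity $w=\min(w,1)+(w-1)_+$ splits $\I_n(f)$ into two averages. Since $\min(w,1)^2\le w$, the first has variance at most $P(f^2)/n$. The mean absolute deviation of the second is at most
\[
2\int|f|\,(p-\hat q)_+\le2\int|f|\sqrt{p\,|p-\hat q|}\le2P(f^2)^{1/2}\,\|p-\hat q\|_1^{1/2}.
\]
Add the two contributions, take expectations and apply Jensen's inequality.
\end{proof}

\subsection{Defensive and self-normalized importance sampling}

\begin{proposition}[Error bounds for a defensive proposal]\label{prop:def}
Let Assumption~\ref{ass:def} hold and let $\MISE(\hat q_N)=\cO(\delta^4)$. Then, for $\I_n^*\in\{\I_n,\I_n^{\mathrm{SN},t}\}$,
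\[
\sqrt n\;\E|\I_n^*(f)-\I(f)|\le\sigma+C\delta^{1/2}.
\]
For $\I_n^*=\I_n^{\mathrm{SN}}$ the same holds with the additional term $CM_N^{1/4}\delta^{3/4}$, where $M_N=\E\int f^4\hat q$.
\end{proposition}

\begin{proof}
Dividing $p\le\hat q_N+|p-\hat q_N|$ by $\hat q$ gives
\[
w\le\frac1{1-\delta}+\frac{|p-\hat q_N|}{\delta\varphi}.
\]
For $g\in\{1,f\}$, the Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:var}
\begin{aligned}
n\,\E\big(\I_n(g)-P(g)\big)^2&=\E P(wg^2)-P(g)^2\\
&\le\frac{P(g^2)}{1-\delta}-P(g)^2+\Big\|\frac{g^2p}{\varphi}\Big\|_2\frac{\MISE(\hat q_N)^{1/2}}{\delta}
\le\Var_P(g)+C\delta.
\end{aligned}
\end{equation}
This proves the claim for $A=\I_n(f)$. Put $W=\I_n(1)$. The other two estimators satisfy
\[
\Big|\frac{A}{\max(t,W)}-A\Big|\le\frac{|A|\,|W-1|}{t},\qquad
\Big|\frac AW-A\Big|\le2|A|\,|W-1|+\one_{\{W<1/2\}}\max_{i\le n}|f(X_i)|,
\]
the latter because $A/W-A=(1-W)A/W$ and $A/W$ is a convex combination of the $f(X_i)$. By \eqref{eq:var}, $\E A^2\le C$ and $\E(W-1)^2\le C\delta/n$. Hence $\E[|A|\,|W-1|]\le C(\delta/n)^{1/2}$ and $\mathbb P(W<1/2)\le C\delta/n$. Finally $\E\max_if(X_i)^4\le nM_N$, so by H\"older's inequality the term with the maximum has expectation at most
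\[
(nM_N)^{1/4}(C\delta/n)^{3/4}\le Cn^{-1/2}M_N^{1/4}\delta^{3/4}.\qedhere
\]
\end{proof}

\section{MIAE and MISE bounds for KDE with Markov chain input}\label{sec:kde}

\subsection{A variance bound for both kinds of chain}

Put $U=1$ in case (SG) and $U=\sqrt V$ in case (DM).

\begin{lemma}[Mean square error of chain averages]\label{lem:chain}
Under Assumption~\ref{ass:chain} there are measures $\mu_N$ with $\sup_N\mu_N(U)<\infty$ such that, for every nonnegative $P$-integrable function $g$,
\[
\E\Big(\frac1N\sum_{k=1}^Ng(Z_k)-P(g)\Big)^2\le\frac{\mu_N(g^2)}N.
\]
In case (SG) one can take $\mu_N=CP$.
\end{lemma}

\begin{proof}
By truncation and Fatou's lemma we may assume that $g$ is bounded; no constant below depends on $g$. Let $\bar g=g-P(g)$. Suppose that $u$ solves the Poisson equation $u-Tu=\bar g$ and that each $u(Z_k)$ is square integrable. Then
\[
\sum_{k=1}^N\bar g(Z_k)=\Big[u(Z_1)+\sum_{k=2}^N\big(u(Z_k)-Tu(Z_{k-1})\big)\Big]-Tu(Z_N).
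\]
Here $Tu(Z_{k-1})=\E[u(Z_k)\mid Z_1,\dots,Z_{k-1}]$. So the $N$ terms in the bracket are orthogonal, the $k$th has second moment at most $\E u(Z_k)^2$, and $Tu(Z_N)$ has second moment at most $\E u(Z_{N+1})^2$. Thus
\begin{equation}\label{eq:mart}
\E\Big(\sum_{k=1}^N\bar g(Z_k)\Big)^2\le2\sum_{k=1}^{N+1}\E u(Z_k)^2.
\end{equation}
In case (SG), take $u=(\Id-T)^{-1}\bar g$. Then $\E u(Z_k)^2=P(u^2)\le CP(g^2)$, and we are done.

In case (DM), consider the nonnegative kernels $R(x,\cdot)=T(x,\cdot)-\beta\one_J(x)\nu$ and $G=\sum_{j\ge0}R^j$. Jensen's inequality gives $TU\le\sqrt\lambda\,U+\sqrt b\,\one_J$. With $a=\sqrt b/\beta$, it follows that
\[
R(U+a)\le TU+a-a\beta\one_J\le(U+a)-(1-\sqrt\lambda)\,U.
\]
Applying $R^j$ and summing over $j$, we obtain
\begin{equation}\label{eq:green}
G1\le GU\le\frac{U+a}{1-\sqrt\lambda}\le CU.
\end{equation}
In particular $R^j1\to0$ pointwise, so $P(R^j1)\to0$. Iterating the invariance relation $P=PR+\beta P(J)\nu$ therefore gives
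\begin{equation}\label{eq:inv}
P=\beta P(J)\,\nu G.
\end{equation}
As $\beta\nu(U)\le TU(x)<\infty$ for $x\in J$, \eqref{eq:green} and \eqref{eq:inv} show that $P(U)<\infty$.

Now take $u=G\bar g$. By \eqref{eq:inv}, $\nu(u)=0$, and so $Tu=Ru=u-\bar g$. Since $u$ is the difference of the nonnegative functions $Gg$ and $P(g)\,G1$, the Cauchy--Schwarz inequality and \eqref{eq:green} give
\[
u^2\le G1\cdot G(g^2)+(G1)^2P(g^2)\le C\big(U\,G(g^2)+V\,P(g^2)\big).
\]
Moreover, $\E V(Z_k)\le\E V(Z_1)+b/(1-\lambda)$ by the drift condition. Hence \eqref{eq:mart} applies, and it proves the asserted inequality with
\[
\mu_N=\frac CN\sum_{k=1}^{N+1}\E\big[U(Z_k)\,G(Z_k,\cdot)+V(Z_k)\,P\big].
\]
By \eqref{eq:green} and $P(U)<\infty$, we have $\mu_N(U)\le C\sup_k\E V(Z_k)<\infty$.
\end{proof}

\subsection{Integrated errors of the KDE}

\begin{proposition}[KDE error bounds]\label{prop:kde}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:chain},
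\[
\MISE(\hat q_N)\le C\Big(h^4+\frac1{Nh^d}\Big).
\]
If Assumption~\ref{ass:tail} holds as well, then $\MIAE(\hat q_N)^2$ obeys the same bound.
\end{proposition}

\begin{proof}
Let $p_h=K_h*p$ and $r\in\{1,2\}$. Taylor's formula with integral remainder gives
\[
\|p(\cdot-y)-p+y\cdot\nabla p\|_r\le\tfrac12|y|^2\,\|D^2p\|_r,
\]
first for smooth functions and then, by density, on $W^{2,r}(\R^d)$. Integrating against $K_h(y)\rd y$, which has mean zero, yields $\|p_h-p\|_r\le Ch^2$.

It remains to show that $v(x)=\E(\hat q_N(x)-p_h(x))^2$ satisfies $\int v\le C/(Nh^d)$ and, for the second claim, $(\int\sqrt v)^2\le C/(Nh^d)$. By Lemma~\ref{lem:chain},
\begin{equation}\label{eq:v}
v(x)\le\frac1N\int K_h(x-y)^2\,\mu_N(\mathrm{d}y).
\end{equation}
Hence $\int v\le\|K\|_2^2\,\mu_N(1)/(Nh^d)$, which is the first bound.

For the second we insert a weight. Let $\kappa(x)=(1+|x|)^{-m/2}$, and put $\omega=\kappa$ in case (SG) and $\omega=\kappa*S$ in case (DM). Then $\omega$ is integrable, because $m>2d$, and
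\[
\omega(y)\le(1+|x-y|)^{m/2}\,\omega(x),\qquad\mu_N(1/\omega)\le C.
\]
The first inequality holds for $\kappa$ by the triangle inequality and is preserved by convolution. The second follows from $p/\kappa\le C\kappa$ in case (SG). In case (DM) it follows from $\omega(y)\ge U(y)^{-1}\int\kappa K$, a consequence of $S(x)\ge K(x-y)/U(y)$. By the Cauchy--Schwarz inequality and \eqref{eq:v} with $x=y+hz$,
\[
\Big(\int\sqrt v\Big)^2\le\int\omega\cdot\int\frac v\omega
\le\frac{C\,\mu_N(1/\omega)}{Nh^d}\int(1+h|z|)^{m/2}K(z)^2\rd z\le\frac C{Nh^d}.\qedhere
\]
\end{proof}

\section{Rates for IS with KDE proposals}\label{sec:main}

\begin{theorem}[Joint rates in $N$ and $n$]\label{thm:main}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:chain} hold, and let $h_N\to0$ with $\inf_NNh_N^{d+4}>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\hat q=\hat q_N$ and Assumption~\ref{ass:tail} holds, then
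\[
\E|\I_n(f)-\I(f)|=\cO\big(n^{-1/2}+h_N\big).
\]
\item If Assumption~\ref{ass:def} holds with $\delta_N\asymp h_N$, then each $\I_n^*\in\{\I_n,\I_n^{\mathrm{SN}},\I_n^{\mathrm{SN},t}\}$ satisfies
\[
\E|\I_n^*(f)-\I(f)|\le\frac1{\sqrt n}\Big(\sigma+\cO\big(h_N^{1/2}\big)\Big).
\]
For $\I_n^{\mathrm{SN}}$ we assume here that $M_N=\E\int f^4\hat q$ is bounded in $N$, or merely that $M_N=\cO(1/h_N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $1/(Nh_N^d)\le Ch_N^4$. So Proposition~\ref{prop:kde} gives $\MIAE(\hat q_N)\le Ch_N^2$ in~(i) and $\MISE(\hat q_N)\le C\delta_N^4$ in~(ii). Apply Propositions~\ref{prop:plain} and~\ref{prop:def}, respectively.
\end{proof}

Both bandwidths of AKW satisfy $\inf_NNh_N^{d+4}>0$. In view of Remark~\ref{rem:hyp}, inserting them gives the four statements of their Theorem~6.1, which are the first two rows of Table~\ref{tab:rates}. The third row is the improvement for non-stationary chains.

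\begin{table}[ht]
\centering
\caption{Special cases of Theorem~\ref{thm:main}.}\label{tab:rates}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}
\toprule
Chain & $h_N\asymp\delta_N$ & Plain proposal & Defensive proposal & In AKW\\
\midrule
(SG) & $N^{-1/(d+4)}$ & $\cO(n^{-1/2}+N^{-1/(d+4)})$ & $n^{-1/2}(\sigma+\cO(N^{-1/(2d+8)}))$ & 6.1(a)\\
(DM) & $N^{-1/(2d+4)}$ & $\cO(n^{-1/2}+N^{-1/(2d+4)})$ & $n^{-1/2}(\sigma+\cO(N^{-1/(4d+8)}))$ & 6.1(b)\\
(DM) & $N^{-1/(d+4)}$ & $\cO(n^{-1/2}+N^{-1/(d+4)})$ & $n^{-1/2}(\sigma+\cO(N^{-1/(2d+8)}))$ & not covered\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The fourth moment condition]\label{rem:moment}
For $\I_n^{\mathrm{SN}}$, AKW ask that $M_N$ be finite and absorb it into a constant independent of $N$. We read this as boundedness in $N$. Their underlying estimate (Theorem~4.8) produces the same term $M_N^{1/4}\delta_N^{3/4}$ as Proposition~\ref{prop:def}, which holds for any value of $M_N$, so nothing is lost. Finiteness for each $N$ separately would not suffice; see Appendix~\ref{app:moment}.
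\end{remark}

\appendix
\section{Uniformity in the Fourth Moment Condition}\label{app:moment}

Let $d=1$, let the $Z_k$ be i.i.d.\ with law $P=\mathcal N(0,1)$, and take $\varphi(x)=e^{-|x|}/2$ and $h_N=2\delta_N=N^{-1/5}$. Put $x_j=2^{j^2}$ and $f=\sum_{j\ge1}x_j^4\one_{[x_j,x_j+1]}$, so that $0\le f(x)\le x^4$. Let $K$ be the density of the symmetric mixture of the laws $\mathcal N(\pm x_j/h_j,1)$ with weights proportional to $x_j^{-3}$. It is bounded and has a finite second moment, and all conditions that AKW place on $K$, $p$, $\varphi$ and $f$ in the defensive case hold.

The density $\E\hat q_N$ is a mixture, with the same weights, of normal laws with means $\pm x_j(j/N)^{1/5}$ and variance $1+h_N^2\le2$. For fixed $N$ and all large $i$, each of these means is at distance at least $x_i/2$ from $[x_i,x_i+1]$. Thus $\E\hat q_N\le e^{-x_i^2/16}$ on this interval, and $M_N<\infty$ for every $N$.

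On the other hand, one component with $j=N$ is centered at $x_N$. Since $\I_1^{\mathrm{SN}}(f)=f(X_1)$, there is $c>0$ with $\E\,\I_1^{\mathrm{SN}}(f)\ge c\,x_N^{-3}x_N^4\to\infty$. So the bound in Theorem~\ref{thm:main}(ii) cannot hold in this example with a constant independent of $N$ and $n$.

\end{document}
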